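\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[:]{[}{]}{,}{a}{}{,}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Se}{\Sigma_{\varepsilon}}
\newcommand{\Sh}{\Sigma_{\eta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[1]

\title{Sample size thresholds for the joint likelihood in SUTSE models and their consequences for same-step forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many observations are needed before the fast same-step forecast of Yoshida and Hirose can be refined by maximizing the joint likelihood of a Seemingly Unrelated Time Series Equations (SUTSE) model. Take $d\ge2$ series with $p$ state variables in total, known observable dynamics, a fixed nonsingular initial covariance, and unrestricted noise covariance matrices. We prove that the likelihood of $n$ time points is almost surely bounded when $n>\max_{1\le k\le d}k(p+d+1-2k)$. This threshold is exact if $p\ge3d-3$, or if the transition matrices of different series share no eigenvalue. For scalar states with distinct coefficients, it equals $d(d+1)/2$. In that case, even with all marginal models known, the likelihood is almost surely unbounded for $3\le n\le d^2/2-O(d)$, and maximizing sequences can drive the forecast of the last series to any value. We also determine the threshold for the bus congestion model of Yoshida and Hirose. With complete data, almost sure boundedness requires 353 days, whereas 12 days suffice for the univariate likelihoods. Their training period has 190 days.
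\end{abstract}

\section{Introduction}
State-space models are a standard tool for forecasting many related time series. Once the parameters are given, the Kalman filter \citep{kalman} provides the forecasts. The parameters are commonly estimated by maximum likelihood, with a quasi-Newton method \citep{dk} or the EM algorithm \citep{ss}.

This study concerns the Seemingly Unrelated Time Series Equations (SUTSE) model \citep{fh}, in which each series has its own state equation and the series are linked through their noises. \citet{yh} used this model for the same-step forecast, which predicts one component of $y_{n+1}$ from $y_1,\dots,y_n$ and the components of $y_{n+1}$ already observed. Their fast method filters each series separately and then regresses one forecast error on the others. It gives up some accuracy because the filters ignore the correlations. The reference method in their experiments, and the natural way to recover that accuracy, is to maximize the joint likelihood. They identify computation time as the obstacle to doing so.

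We show that there is a second obstacle. The joint likelihood can be unbounded at sample sizes far above what a count of parameters suggests, and then its maximization defines no estimator. For example, consider $d$ series with scalar states and known, distinct autoregressive coefficients. The two noise covariance matrices have $d(d+1)$ parameters, which the $nd$ data outnumber as soon as $n>d+1$. Nevertheless, the likelihood is unbounded with positive probability up to $n=d(d+1)/2$.

The sample size from which a likelihood is almost surely bounded is known as a maximum likelihood threshold. For independent samples, it has been studied in graphical models \citep{buhl,uhler,gs}, and determined for path diagrams \citep{dfkp} and matrix normal models \citep{dm}. \citet{demidenko} studied existence of the estimator in variance components models. These works do not give a threshold in the length of one record from a state-space model. For such models, the classical theory keeps the dimension fixed and lets $n\to\infty$ \citep{hd}, and finite-sample difficulties have been documented by simulation \citep{auger}. We know of no earlier exact threshold for their noise covariance matrices.

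We obtain three results, all with a fixed nonsingular initial covariance. First, suppose that the dynamics are known and observable, $d\ge2$, and both noise covariance matrices are unrestricted. With $p$ denoting the total state dimension, put
\begin{equation}\label{eq:nstar}
n^*:=\max_{1\le k\le d}k(p+d+1-2k).
\end{equation}
The likelihood is almost surely bounded for $n>n^*$. At $n=n^*$, it is almost surely unbounded if $p\ge3d-3$, and it is unbounded with positive probability if the transition matrices of different series share no eigenvalue.

Second, one might keep the first stage of the fast method and maximize the likelihood over the correlations only. For scalar states with distinct coefficients, this does not change the leading term $d^2/2$, even if the marginal models are known exactly. If $d\ge13$ and $3\le n\le\lfloor(d-9)/2\rfloor(d-4)-2$, then almost surely every real number is a limit of same-step forecasts along which the likelihood tends to infinity.

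Third, we treat the bus congestion model of \citet{yh}, which has unknown autoregressions of order $h$ and uncorrelated state noises. With complete data, the last sample size at which its likelihood is unbounded with positive probability is $(2h+1)d$.

Our proofs use three existing ideas. A Gaussian likelihood diverges near a singular covariance matrix whose range contains the data; this is standard in the works on thresholds cited above. Fitting a finite record exactly by a difference equation is the subject of \citet{willems}. Decomposing a vector into vectors of minimal support goes back to \citet{rockafellar}. Our task is to determine how many difference equations a SUTSE model can impose, and to show that nearly singular and diverging parameters produce no further unboundedness.

The paper is organized in the following way. Section 2 describes the model and the notation. Section 3 proves the lower bounds on the sample size, and Section 4 proves the matching upper bound. Section 5 deals with known marginal models, and Section 6 with the bus congestion model. Section 7 concludes. The lemmas are proved in the Appendix.

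\section{Likelihood and forecasts in the SUTSE model}
\subsection{SUTSE model}
The observations $y_t=(y_{1,t},\dots,y_{d,t})^\top$ follow
\begin{equation}\label{eq:model}
\left\{\begin{array}{l}
y_t=Z\alpha_t+\varepsilon_t\\
\alpha_{t+1}=T\alpha_t+\eta_t
\end{array}\right.\qquad(t=1,2,\dots),
\end{equation}
where $Z=\Diag(Z^{(1)},\dots,Z^{(d)})$ and $T=\Diag(T^{(1)},\dots,T^{(d)})$. Here, $Z^{(j)}$ is $1\times p^{(j)}$, $T^{(j)}$ is $p^{(j)}\times p^{(j)}$, $p^{(j)}\ge1$, and $p=\sum_jp^{(j)}$. The vectors $\alpha_1\sim N(a_1,P_1)$, $\varepsilon_t\sim N(0,\Se)$, and $\eta_t\sim N(0,\Sh)$ are independent. Sections 2--5 use the following conditions.

\begin{assumption}\label{as}\leavevmode
\begin{enumerate}
\item[(1)] $Z$ and $T$ are known, and each pair $(Z^{(j)},T^{(j)})$ is observable. That is, the rows $Z^{(j)}(T^{(j)})^i$, $0\le i<p^{(j)}$, are linearly independent.
\item[(2)] $a_1$ and $P_1$ are known, and $P_1>0$.
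\end{enumerate}
\end{assumption}

After subtracting the mean, we may take $a_1=0$. The unknown parameter is $\theta=(\Se,\Sh)$. Unless stated otherwise, it ranges over the set $\Theta$ of all pairs of positive definite matrices.

\subsection{Joint method and fast method}
Let $y\in\R^{nd}$ stack $y_1,\dots,y_n$, and let $\Gamma_n(\theta)$ be its covariance matrix. Up to a constant, the joint log-likelihood is
\[
\ell_n(\theta)=-\tfrac12\log\det\Gamma_n(\theta)-\tfrac12y^\top\Gamma_n(\theta)^{-1}y.
\]
We call it \emph{unbounded} if $\sup_{\Theta}\ell_n=\infty$. ``Almost surely'' means for Lebesgue almost all data. This is the same as probability one under any $\theta\in\Theta$.

We consider the same-step forecast of the last series,
\[
\hat y(\theta):=E_\theta(y_{d,n+1}\mid y_1,\dots,y_n,\ y_{1,n+1},\dots,y_{d-1,n+1}).
\]
We say that the forecast is \emph{undetermined} if, for every $\xi\in\R$, there is a sequence $\theta_\nu\in\Theta$ with $\ell_n(\theta_\nu)\to\infty$ and $\hat y(\theta_\nu)\to\xi$.

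The fast method maximizes only the $d$ univariate likelihoods. It then inverts a submatrix of the sample covariance matrix of the univariate forecast errors. For fixed univariate filters, these errors are an invertible linear function of the data. Their sample covariance matrix is therefore almost surely nonsingular once $d$ time points are averaged.

\subsection{Contrasts}
We represent linear combinations of the observations by polynomials. For $c(z)=\sum_ic_iz^i$ with $c_i\in\R^d$, put
\[
\ip cy:=\sum_ic_i^\top y_{i+1},\qquad|c|^2:=\sum_i|c_i|^2.
\]
Multiplication by $z$ shifts the weights by one time step. Let $A:=T^\top$ and $B:=Z^\top$; note that $B$ is injective. Division by $zI-A$ gives a unique \emph{quotient} $\lambda(z)=\sum_i\lambda_iz^i$ and \emph{remainder} $r\in\R^p$ with
\begin{equation}\label{eq:div}
Bc(z)=(zI-A)\lambda(z)+r,\qquad r=\sum_iA^iBc_i.
\end{equation}
Thus $Bc_i=\lambda_{i-1}-A\lambda_i$, where $\lambda_{-1}:=r$. Substituting this into \eqref{eq:model} and telescoping, we get
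\[
\ip cy=r^\top\alpha_1+\sum_i\lambda_i^\top\eta_{i+1}+\sum_ic_i^\top\varepsilon_{i+1},
\]
where the sums run over $i\ge0$. Hence
\begin{equation}\label{eq:var}
\operatorname{Var}\ip cy=r^\top P_1r+Q(c),\qquad Q(c):=\sum_ic_i^\top\Se c_i+\sum_i\lambda_i^\top\Sh\lambda_i.
\end{equation}

We call $c$ a \emph{contrast} if $r=0$. If $c$ is a contrast and $g\in\R[z]$, then $gc$ is a contrast with quotient $g\lambda$. In particular, $Q(z^sc)=Q(c)$. A nonzero contrast has degree $m\ge1$, and its quotient has leading coefficient $\lambda_{m-1}=Bc_m$.

For subspaces $U\subset\R^d$ and $V\subset\R^p$, let $\cN(U,V)$ be the set of contrasts with all $c_i\in U$ and all $\lambda_i\in V$. By \eqref{eq:var}, for positive semidefinite parameters,
\begin{equation}\label{eq:ker}
\ker\Gamma_n(\theta)=\{c\in\cN(\ker\Se,\ker\Sh):\deg c<n\}.
\end{equation}
A nonzero contrast $c$ is \emph{realizable} if $\cN(\ker\Se,\ker\Sh)=\R[z]c$ for some $\theta$ in the closure of $\Theta$. If its degree is $m<n$, then $\Gamma_n(\theta)$ is singular, and $y$ is orthogonal to its kernel exactly when
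\begin{equation}\label{eq:fit}
\ip{z^sc}y=0\qquad(s=0,\dots,n-m-1).
\end{equation}
These are only $n-m$ equations for the $nd$ data, while $c$ can have as many as about $md$ free coefficients. This is the source of the large thresholds.

We use the standard properties of dimension for semialgebraic sets \citep{bcr}. It is preserved by closure and is not increased by semialgebraic maps. A family of fibers of dimension $a$ over a base of dimension $b$ has dimension $a+b$. A set of dimension $a$ contains a smooth manifold of dimension $a$.

\section{Unboundedness of the likelihood}
The increment of $k(p+d+1-2k)$ from $k-1$ to $k$ is $p+d+3-4k$. It follows that $n^*=d(p-d+1)$ when $p\ge3d-3$. This case includes every model with at least three state variables per series. When $p=d$, we have $n^*=d(d+1)/2$.

\begin{theorem}\label{th:lower}
Suppose that Assumption \ref{as} holds and $d\ge2$.
\begin{enumerate}
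\item[(i)] If $p-d+2\le n\le d(p-d+1)$, then $\ell_n$ is almost surely unbounded. If, in addition, $n<d(p-d+1)$, then the forecast is almost surely undetermined.
\item[(ii)] Suppose that no two of $T^{(1)},\dots,T^{(d)}$ have a common complex eigenvalue. If $p<n\le n^*$, then $\ell_n$ is unbounded on a nonempty open set of data.
\end{enumerate}
\end{theorem}

The proof rests on five lemmas.

\begin{lemma}\label{lem:boundary}
Let $\theta_0$ lie in the closure of $\Theta$, let $\theta_1\in\Theta$, and put $\theta_\tau=(1-\tau)\theta_0+\tau\theta_1$.
\begin{enumerate}
\item[(a)] If $\Gamma_n(\theta_0)$ is singular and $y$ is orthogonal to its kernel, then $\ell_n(\theta_\tau)\to\infty$ as $\tau\downarrow0$.
\item[(b)] If $(y_1,\dots,y_{n+1})$ is orthogonal to $\ker\Gamma_{n+1}(\theta_0)$, and some vector of this kernel has a nonzero last entry, then $\hat y(\theta_\tau)\to y_{d,n+1}$.
\item[(c)] If almost every $(y_1,\dots,y_{n+1})$ admits a $\theta_0$ satisfying the hypotheses of both (a) and (b), then the forecast is almost surely undetermined.
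\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:count}
Let $\cC$ be a semialgebraic set of nonzero $\R^d$-valued polynomials of degree at most $m$, with $\dim\cC<n-m$. Almost surely, no $c\in\cC$ satisfies \eqref{eq:fit}.
\end{lemma}

\begin{lemma}\label{lem:linear}
Let $\cL$ be a linear space of contrasts of degree at most $m$, with $\dim\cL=D+1$. Suppose that, outside the zero set of a nonzero homogeneous polynomial on $\cL$, every $c$ is realizable and the last entry of $c_m$ is nonzero. Then $\ell_n$ is almost surely unbounded for $m<n\le D+m$, and the forecast is almost surely undetermined for $m<n<D+m$.
\end{lemma}

\begin{lemma}\label{lem:simple}
Let $c$ be a contrast of degree $m$ with coefficients in $U$, and let $V$ be the span of $\lambda_0,\dots,\lambda_{m-1}$. If
\begin{equation}\label{eq:indep}
\lambda_0,\dots,\lambda_{m-2}\text{ are linearly independent modulo }BU,
\end{equation}
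then $\cN(U,V)=\R[z]c$.
\end{lemma}

\begin{lemma}\label{lem:exist}
Let $\dim U=k\ge1$ and $m=p-k+1$, and suppose that $\sum_{i\ge0}A^iBU=\R^p$. The space $\cL_U$ of contrasts of degree at most $m$ with coefficients in $U$ has dimension $(k-1)m+1$. It contains a contrast of degree $m$ satisfying \eqref{eq:indep}.
\end{lemma}

These lemmas are proved in Appendix \ref{app}. For the unrestricted $\Theta$, a contrast as in Lemma \ref{lem:simple} is realizable: take for $\Se$ and $\Sh$ the orthogonal projections onto $U^\perp$ and $V^\perp$.

\begin{proof}[Proof of Theorem \ref{th:lower}]
(i) Take $U=\R^d$ and $m=p-d+1$. Lemma \ref{lem:exist} applies by observability. It shows that \eqref{eq:indep} holds outside the zero set of a determinant that is not identically zero on $\cL_U$.

The last entry of $c_m$ is also not identically zero. Indeed, let $\chi$ be the characteristic polynomial of $T^{(d)}$, and let $e_d$ be the last coordinate vector. Since $p^{(d)}\le m$, the Cayley--Hamilton theorem gives $z^{m-p^{(d)}}\chi(z)e_d\in\cL_U$. Lemma \ref{lem:linear} now applies with $D+m=dm$.

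(ii) Let $k$ attain the maximum in \eqref{eq:nstar}, and put
\[
m=p-k+1,\qquad D=k(d-k)+(k-1)m.
\]
Then $n^*=D+m$. Maximality gives $4k\le p+d+3$, and so $2(k-1)\le p$.

First, we construct a $D$-dimensional family of realizable contrasts of unit norm. Say that a subspace of $\R^d$ has full support if it lies in no coordinate hyperplane. Such a subspace contains a vector $u$ with no zero entry. The blocks are observable and have coprime characteristic polynomials, so the vectors $A^iBu$ span $\R^p$. Hence Lemma \ref{lem:exist} applies to every $k$-dimensional $U$ with full support.

We claim that the coefficients of almost every $c\in\cL_U$ span $U$. This is clear for $k=1$, so let $k\ge2$. For a hyperplane $U'$ of $U$, the elements of $\cL_U$ with coefficients in $U'$ form a space of dimension
\[
(k-1)(m+1)-p',\qquad p':=\dim\sum_{i=0}^mA^iBU'.
\]
The partial sums of these subspaces start at dimension $k-1$ and grow strictly until they stabilize. Since $k-1+m=p$, we have $p'=p$ when $U'$ has full support. Such hyperplanes form a family of dimension at most $k-1$. Together they account for a set of dimension at most
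\[
(k-1)m+2(k-1)-p\le(k-1)m.
\]
Every other $U'$ is the intersection of $U$ with a coordinate hyperplane. There are finitely many of these, and each gives dimension at most $(k-1)m$ because $p'\ge k-1$. As $\dim\cL_U=(k-1)m+1$, the claim follows.

Consider all contrasts of degree $m$ whose coefficients span a $k$-dimensional $U$ with full support and which satisfy \eqref{eq:indep}. Each of them determines its $U$, and $U$ ranges over a set of dimension $k(d-k)$. They therefore form a semialgebraic cone of dimension $D+1$. Its intersection with the unit sphere contains a smooth $D$-dimensional manifold $\mathcal M$, and all points of $\mathcal M$ are realizable.

Next, we find data for which \eqref{eq:fit} has a nondegenerate solution on $\mathcal M$. Fix $c\in\mathcal M$, with its subspaces $U,V$, and let $\mathcal T$ be the tangent space at $c$. It consists of contrasts of degree at most $m$ that are orthogonal to $c$.

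For nonzero $\dot c\in\mathcal T$, the vectors $c(z)$ and $\dot c(z)$ are linearly independent for all but finitely many $z$. Otherwise $\dot c=gc$ for a rational function $g$, and \eqref{eq:div} gives $\dot\lambda=g\lambda$. Then $\dot c\in\cN(U,V)=\R[z]c$. Comparing degrees shows that $g$ is constant, which contradicts orthogonality.

We can thus choose distinct real numbers $z_1,\dots,z_D$ and vectors $u_i\perp c(z_i)$ such that the functionals $\dot c\mapsto u_i^\top\dot c(z_i)$ are linearly independent on $\mathcal T$. At each step, take a nonzero $\dot c$ annihilated by the previous functionals, and choose the next one to be nonzero on it. Put
\[
y_t=\sum_{i=1}^Dz_i^{t-1}u_i\qquad(t=1,\dots,n^*).
\]
Then $c$ satisfies the $D$ equations \eqref{eq:fit} with $n=n^*$. Their derivative along $\mathcal M$ is
\[
\dot c\longmapsto\Bigl(\sum_{i=1}^Dz_i^s\,u_i^\top\dot c(z_i)\Bigr)_{s=0}^{D-1},
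\]
which is invertible because the Vandermonde matrix is. By the implicit function theorem, \eqref{eq:fit} has a solution in $\mathcal M$ for all data near $y$.

Finally, restrict these data to the first $n$ time points, where $m\le p<n\le n^*$. They still form an open set and still satisfy \eqref{eq:fit}. Lemma \ref{lem:boundary}(a) completes the proof.
\end{proof}

\section{Boundedness above the threshold}
\begin{theorem}\label{th:upper}
Suppose that Assumption \ref{as} holds. If $d\ge2$ and $n>n^*$, or if $d=1$ and $n\ge2p$, then $\sup_\Theta\ell_n<\infty$ almost surely.
\end{theorem}

By Theorem \ref{th:lower}, the condition $n>n^*$ cannot be weakened when $p\ge3d-3$, or when the blocks of $T$ share no eigenvalue. The case $d=1$ shows that the univariate likelihoods of the fast method are almost surely bounded for $n\ge2\max_jp^{(j)}$, however many series there are.

Counting exactly singular models is not enough to prove the theorem. Along a maximizing sequence, eigenvalues of $\Se$ and $\Sh$ may tend to zero at different rates while others tend to infinity. The next two lemmas hold uniformly in the parameters and so cover all such sequences. Below, $K$ denotes positive constants that do not depend on the unknown parameters or on the data.

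\begin{lemma}\label{lem:short}
Put $m_k=p-k+1$. There are compact semialgebraic sets $\cC_1,\dots,\cC_d$ of contrasts of unit norm, depending only on $Z$ and $T$, with the following properties.
\begin{enumerate}
\item[(a)] The elements of $\cC_k$ have degree at most $m_k$, and $\dim\cC_k\le k(d-k)+(k-1)m_k$.
\item[(b)] Let $\delta(\theta)$ be the minimum of $Q$ over $\bigcup_k\cC_k$. For each $N$ there is a constant $K$ such that $\delta(\theta)|c|^2\le KQ(c)$ for all $\theta\in\Theta$ and all contrasts $c$ of degree at most $N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:det}
If $n\ge2p-d+1$, then $\det\Gamma_n(\theta)\ge\delta(\theta)^{nd-p}/K$ for all $\theta\in\Theta$.
\end{lemma}

Both proofs are in Appendix \ref{app}.

\begin{proof}[Proof of Theorem \ref{th:upper}]
For $d\ge2$, taking $k=2$ in \eqref{eq:nstar} gives $n\ge2p+2d-5\ge2p-d+1$. For $d=1$, we have $n^*=p$. In both cases, $n>n^*$ and Lemma \ref{lem:det} applies. Define
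\[
\Delta(y):=\min_k\ \min_{c\in\cC_k}\ \max_{0\le s<n-m_k}\ip{z^sc}y^2.
\]
We have $\dim\cC_k+m_k\le k(p+d+1-2k)<n$. Lemma \ref{lem:count} and compactness therefore give $\Delta(y)>0$ almost surely.

Fix $\theta$, and take a contrast $c\in\cC_k$ attaining $\delta=\delta(\theta)>0$. Each $\ip{z^sc}y$ has variance $\delta$, so the Cauchy--Schwarz inequality gives $y^\top\Gamma_n^{-1}y\ge\Delta(y)/\delta$. With Lemma \ref{lem:det}, we obtain
\[
-2\ell_n(\theta)\ge(nd-p)\log\delta+\frac{\Delta(y)}\delta-\log K.
\]
When $\Delta(y)>0$, the right-hand side is bounded below over $\delta>0$.
\end{proof}

\section{Known marginal models}
The construction in Theorem \ref{th:lower}(i) lets the observation noise vanish. This would be excluded if we retained the variances from the first stage of the fast method. We now show that a quadratic sample size is still necessary.

Let $Z=I_d$ and $T=\Diag(\phi_1,\dots,\phi_d)$. In this section, $\Theta$ consists of the positive definite pairs $(\Se,\Sh)$ with prescribed positive diagonals. Thus every marginal model is known, and only two correlation matrices are estimated.

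\begin{theorem}\label{th:marginal}
Suppose that $\phi_1,\dots,\phi_d$ are known and distinct, $P_1>0$ is fixed, and $d\ge13$. For any prescribed positive diagonals, if
\[
3\le n\le\Bigl\lfloor\frac{d-9}2\Bigr\rfloor(d-4)-2,
\]
then almost surely $\ell_n$ is unbounded and the forecast is undetermined. If $n>d(d+1)/2$, then $\ell_n$ is almost surely bounded above.
\end{theorem}

We need two more lemmas, also proved in Appendix \ref{app}.

\begin{lemma}\label{lem:diag}
Let $u\in\R^d$ have no zero entry. Let $S$ be a subspace orthogonal to $u$ and $Tu$, such that $x\in S$ and $Tx\in S$ imply $x=0$. Then there is a positive semidefinite matrix with kernel $S$ and diagonal entries $u_j^2(1+\phi_j^2)$.
\end{lemma}

\begin{lemma}\label{lem:three}
Suppose that the $\phi_j$ are distinct. Let $S,W\subset\R^d$ be subspaces with $\dim W\ge\dim S+5$, and let $s_0,s_1,s_2\in\R^d$. There is $x\in W$ such that $x+s_0$, $Tx+s_1$, and $T^2x+s_2$ are linearly independent modulo $S$.
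\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:marginal}]
The last assertion follows from Theorem \ref{th:upper}. For the first, put
\[
u_j=\sqrt{\frac{\Se(j,j)}{1+\phi_j^2}},\qquad v_j=\pm\sqrt{\frac{\Sh(j,j)}{1+\phi_j^2}}.
\]
We choose the signs so that the first $d-1$ rows of the matrix $(u,Tu,T^2u,v,Tv)$ have rank five. This can be done one row at a time. If fewer than five rows have been chosen, there is a nonzero pair of polynomials $(f,g)$, with $\deg f\le2$ and $\deg g\le1$, such that $f(\phi_j)u_j+g(\phi_j)v_j=0$ on those rows. The polynomials have at most two common zeros. Hence, for some unused $j<d$, one of the two signs makes this expression nonzero, and that row increases the rank.

Let $W$ be the orthogonal complement of the five columns. Then $\dim W=d-5$. Since the last row is a combination of the others, $W$ contains a vector with nonzero last entry.

Fix an integer $m$ with $2\le m\le(d-9)/2$. Let $\cL$ consist of the contrasts
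\[
c(z)=(zI-T)\lambda(z),\qquad\lambda(z)=\sum_{i=0}^{m-1}\lambda_iz^i,\quad\lambda_i\in W.
\]
Its dimension is $m(d-5)$, and $c_i=\lambda_{i-1}-T\lambda_i$ with $\lambda_{-1}=\lambda_m=0$. Consider the following conditions.
\begin{enumerate}
\item[(1)] The $2m$ vectors $\lambda_i,T\lambda_i$ $(0\le i<m)$ are linearly independent.
\item[(2)] The $2m+2$ vectors $c_i,Tc_i$ $(0\le i\le m)$ are linearly independent.
\item[(3)] The last entry of $c_m=\lambda_{m-1}$ is nonzero.
\end{enumerate}

First, we show that each condition holds somewhere on $\cL$. For (3), this follows from the choice of $W$. For (1), apply Lemma \ref{lem:three} repeatedly, with $S$ the span of the vectors already obtained.

For (2), choose $\lambda_{m-1},\dots,\lambda_0$ in this order by the same lemma. For $i=m,\dots,3$, the choice of $\lambda_{i-1}$ adds the independent vectors $c_i,Tc_i$. The choice of $\lambda_1$ adds $c_2,Tc_2,T^2\lambda_1$. We now have $2m-1\le\dim W-5$ vectors, so the choice of $\lambda_0$ can add $c_1,T\lambda_0,T^2\lambda_0$. Since
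\[
c_0=-T\lambda_0,\qquad Tc_0=-T^2\lambda_0,\qquad Tc_1=T\lambda_0-T^2\lambda_1,
\]
these $2m+2$ independent vectors have the same span as those in (2). Taking a product of minors, we conclude that (1)--(3) hold simultaneously outside the zero set of a nonzero homogeneous polynomial.

Next, we show that such a contrast is realizable with the prescribed diagonals. Let $U$ and $V$ be the spans of the $c_i$ and the $\lambda_i$. Suppose that $\sum_{i\le m-2}b_i\lambda_i=\sum_{i\le m}b_i'c_i$. By (1), comparing the terms $T\lambda_i$ gives $b_0'=\dots=b_{m-1}'=0$. The right-hand side is then $b_m'\lambda_{m-1}$, so every $b_i$ vanishes. Thus \eqref{eq:indep} holds, and $\cN(U,V)=\R[z]c$.

By the definition of $W$, the space $U$ is orthogonal to $u,Tu$, and $V$ is orthogonal to $v,Tv$. Conditions (2) and (1) give the remaining hypothesis of Lemma \ref{lem:diag} for $U$ and $V$, respectively. We obtain $\Se$ and $\Sh$ with these kernels and the prescribed diagonals.

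Lemma \ref{lem:linear} now gives both conclusions for $m+1\le n\le m(d-4)-2$. As $m$ varies, these intervals cover the stated range.
\end{proof}

\section{Bus congestion model}
In the application of \citet{yh}, each series is the sum of a random walk, an autoregression of order $h\ge1$, and observation noise:
\begin{equation}\label{eq:bus}
\left\{\begin{array}{l}
y_{j,t}=\mu_{j,t}+x_{j,t}+\varepsilon_{j,t}\\
\mu_{j,t+1}=\mu_{j,t}+\eta^{(j)}_{1,t}\\
x_{j,t+1}=\sum_{i=1}^h\phi_i^{(j)}x_{j,t+1-i}+\eta^{(j)}_{2,t}.
\end{array}\right.
\end{equation}
The state noises are mutually independent, with variances $q_1^{(j)},q_2^{(j)}>0$. The initial state is $N(0,\kappa I)$ with fixed $\kappa>0$. The unknown parameters are these variances, the real coefficients $\phi_i^{(j)}$, and $\Se>0$. The dynamics are now unknown and $\Sh$ is restricted, so a separate argument is required.

\begin{theorem}\label{th:bus}
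Consider model \eqref{eq:bus}. Except in (iii), assume that no value is missing.
\begin{enumerate}
\item[(i)] If $d\ge1$ and $n>(2h+1)d$, then $\ell_n$ is almost surely bounded above.
\item[(ii)] If $hd+2\le n\le(2h+1)d$, then $\ell_n$ is unbounded on a nonempty open set of data.
\item[(iii)] Let $d\ge2$, and allow any fixed pattern of missing values. If the number $n'$ of time points with all series observed satisfies $h+2\le n'\le(h+1)d$, then the likelihood of the observed values is almost surely unbounded.
\item[(iv)] If $d\ge3$ and $h+2\le n<(h+1)d$, then the forecast is almost surely undetermined.
\end{enumerate}
All four statements remain true if the autoregressions are required to be stable.
\end{theorem}

\begin{proof}
(i) Put $\chi_j(z)=z^h-\sum_i\phi_i^{(j)}z^{h-i}$, and let $\|\chi_j\|_1$ be the sum of the absolute values of its coefficients. Define $\bar q_j=q_1^{(j)}/4+q_2^{(j)}/\|\chi_j\|_1^2$.

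The part of $(x_{j,2},\dots,x_{j,n})$ due to the state noise is $L^{-1}$ times that noise, where $L$ is a triangular Toeplitz matrix with $\|L\|\le\|\chi_j\|_1$. The same holds for the random walk, with $\|L\|\le2$. Let $\delta$ be the smallest eigenvalue of $\Gamma_n$, with unit eigenvector $(w_1,\dots,w_n)$, $w_t\in\R^d$. It follows that
\begin{equation}\label{eq:busvar}
\delta\ge\sum_tw_t^\top\Se w_t+\kappa\Bigl|\sum_tw_t\Bigr|^2+\sum_j\bar q_j\sum_{t\ge2}w_{j,t}^2.
\end{equation}

On the set where $\delta>\kappa/4$, the likelihood is bounded above. Otherwise $|\sum_tw_t|\le1/2$, and hence
\[
1\le\sum_t|w_t|\le\frac12+2\sum_{t\ge2}|w_t|.
\]
Some $t\ge2$ therefore has $|w_t|\ge1/(4n)$. For the unit vector $u=w_t/|w_t|$, inequality \eqref{eq:busvar} gives
\[
u^\top\Se u+\sum_j\bar q_ju_j^2\le16n^2\delta.
\]

Put $g=\prod_j(\chi_j/\|\chi_j\|_1)$. By compactness of the unit spheres of polynomials, $1/K\le|g|\le1$. The weights $c=(z-1)g(z)u$ cancel the initial state. They turn each random walk and each autoregression into a moving average of its noise, with variance at most $K\bar q_ju_j^2$. Thus every shift of $c$ has variance at most $K\delta$.

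The polynomials $(z-1)g(z)u$ with $|u|=|g|=1$ and $\deg g\le hd$ form a compact semialgebraic set. Its dimension is at most $hd+d-1<n-(hd+1)$. Lemma \ref{lem:count} and the Cauchy--Schwarz inequality give $y^\top\Gamma_n^{-1}y\ge\Delta(y)/(K\delta)$, where $\Delta(y)$ is almost surely positive and free of the parameters. Hence
\[
-2\ell_n\ge nd\log\delta+\frac{\Delta(y)}{K\delta},
\]
which is bounded below.

For the remaining parts, we use one boundary model. Choose $s-1$ distinct numbers $\rho_i\in(0,1)$, where $h+1\le s\le hd+1$. Give each $\chi_j$ a set of $h$ distinct roots among them, so that all are used. Let $E$ be the span of the sequences $1,\rho_1^t,\dots,\rho_{s-1}^t$. Its restriction to any $s$ or more time points has dimension $s$, because a nonzero sum of $s$ real exponentials has at most $s-1$ real zeros.

Set all state noise variances to zero, and let $\ker\Se=\R u$, where $u$ has no zero entry. A combination of the observed values has zero variance exactly when its weights are $w_t=\beta_tu$, with $\beta$ supported on the complete time points and orthogonal to $E$. If $n'>s$, the covariance matrix is therefore singular. The data are orthogonal to its kernel exactly when
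\begin{equation}\label{eq:busfit}
(u^\top y_t)_t\text{ agrees with an element of }E\text{ at the complete time points}.
\end{equation}
With these dynamics held fixed, the proof of Lemma \ref{lem:boundary} applies without change.

(ii) Take $s=hd+1$ and first let $n=(2h+1)d$. Consider the equations
\[
u^\top y_t=b_0+\sum_{i=1}^{hd}b_i\rho_i^t\qquad(t=1,\dots,n),
\]
at a point where all $u_j$ and $b_i$ equal one. The $2hd+1$ sequences $1,\rho_i^t,t\rho_i^{t-1}$ are linearly independent. Choose the first $d-1$ data series to complete them to a basis of $\R^n$, and choose the last series to satisfy the equations. The Jacobian with respect to $(b,\rho,u_1,\dots,u_{d-1})$ is then invertible. By the implicit function theorem, \eqref{eq:busfit} can be satisfied for all nearby data. Restricting to fewer time points gives the other values of $n$.

(iii) Take $s=\min(n'-1,hd+1)$, so that $1\le n'-s\le d-1$. Condition \eqref{eq:busfit} says that $u$ lies in the kernel of an $(n'-s)\times d$ matrix. This matrix is a surjective linear function of the data, so almost surely all its maximal minors are nonzero. Each column is then a combination of the others, and the kernel contains a vector with no zero entry.

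(iv) Use $n+1$ time points and $s=\min(n-1,hd+1)$. Then $n>s$ and $n+1-s\le d-1$, so the argument for (iii) provides $u$ almost surely. The space $E$ has dimension $s$ on both $n$ and $n+1$ time points. Hence some $\beta\perp E$ has $\beta_{n+1}\ne0$, and Lemma \ref{lem:boundary}(c) applies.
\end{proof}

The application has $d=32$, $h=5$, and 190 training days with some missing values. By (iii), its joint likelihood is almost surely unbounded, provided that at least seven of those days are complete. In contrast, (i) with $d=1$ shows that 12 complete days suffice for each univariate likelihood. Table \ref{tab} evaluates our theorems for $d=32$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
&\multicolumn{2}{c}{Joint likelihood}&Univariate\\
Model&unbounded&bounded&bounded\\
\hline
Model \eqref{eq:bus}, $h=5$&$7\le n\le192$&$n\ge353$&$n\ge12$\\
Scalar states, distinct $\phi_j$&$3\le n\le306$&$n\ge529$&$n\ge2$\\
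Six states per series&$162\le n\le5152$&$n\ge5153$&$n\ge12$\\
\hline
\end{tabular}
\caption{Almost sure statements for complete data with $d=32$. The last two rows use Assumption \ref{as} and unrestricted $\Se,\Sh$. The values 353, 529, and 5153 cannot be lowered.}
\label{tab}
\end{table}

\section{Concluding remarks}
We studied the sample size at which joint maximum likelihood becomes available as a refinement of the fast method. With known observable dynamics and unrestricted noise covariance matrices, we found the exact threshold when $p\ge3d-3$ and when the series share no eigenvalue. For scalar states with distinct coefficients, it is asymptotic to $d^2/2$ even with known marginal models, whereas the fast forecast is defined from $d$ time points. We also found the threshold for the bus congestion model.

These results concern the global supremum of the likelihood. They are not lower bounds on the error of every forecasting procedure. A numerical optimizer may stop at a local maximum and still forecast well, so the forecast errors reported by \citet{yh} are not contradicted. A positive lower bound on the eigenvalues of $\Se$ also restores boundedness. By Theorem \ref{th:marginal}, bounds on the individual variances alone do not suffice in general.

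Two questions remain for future work. When $p<3d-3$ and some series share eigenvalues, Theorem \ref{th:upper} still applies, but we have not determined the exact threshold. In Theorems \ref{th:lower}(ii) and \ref{th:bus}(ii), we showed that the probability of unboundedness is positive, and its value is unknown in general.

\section*{Appendix}
\appendix
\section{Proof of lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:boundary}]
The covariance matrix is affine in $\theta$, so $\Gamma_n(\theta_\tau)\ge(1-\tau)\Gamma_n(\theta_0)$. In (a), write $y=\Gamma_n(\theta_0)w$. Then
\[
y^\top\Gamma_n(\theta_\tau)^{-1}y=\sup_x\{2x^\top y-x^\top\Gamma_n(\theta_\tau)x\}\le\frac{w^\top\Gamma_n(\theta_0)w}{1-\tau}.
\]
The determinant tends to zero, which proves (a).

In (b), the quadratic form for $n+1$ time points is bounded in the same way. It is at least $(y_{d,n+1}-\hat y(\theta_\tau))^2/\sigma_\tau^2$, where $\sigma_\tau^2$ is the conditional variance of the last observation given the others. Scale the given kernel vector $x$ so that its last entry is one. Then $\sigma_\tau^2\le x^\top\Gamma_{n+1}(\theta_\tau)x\to0$, which proves (b).

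For (c), apply Fubini's theorem. For almost all observed data, almost every $\xi$ can serve as $y_{d,n+1}$ in (a) and (b). The set of limits of forecasts along sequences with $\ell_n\to\infty$ is closed, by a diagonal argument. It is therefore all of $\R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For $c\ne0$, the polynomials $z^sc$ are linearly independent. The data satisfying \eqref{eq:fit} for a fixed $c$ thus form a subspace of dimension $nd-(n-m)$. The union over $\cC$ is semialgebraic of dimension less than $nd$, so it has measure zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:linear}]
First take $D+m$ time points. For any data, \eqref{eq:fit} consists of $D$ linear equations on $\cL$, so it has a solution of unit norm. The exceptional contrasts of unit norm form a set of dimension at most $D-1$. By Lemma \ref{lem:count}, almost surely none of them is a solution. Thus almost every record satisfies \eqref{eq:fit} for a realizable $c$ such that the last entry of $c_m$ is nonzero.

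By Fubini's theorem, almost every shorter record extends to such a record, and so has the same property. Lemma \ref{lem:boundary}(a) gives unboundedness. If $m<n<D+m$, apply the property to $n+1$ time points. The kernel vector $z^{n-m}c$ has a nonzero last entry, so Lemma \ref{lem:boundary}(c) applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:simple}]
Since $0\ne\lambda_{m-1}=Bc_m\in BU$, condition \eqref{eq:indep} gives $\dim V=m$ and $V\cap BU=\R Bc_m$. For any nonzero element of $\cN(U,V)$, the image under $B$ of its leading coefficient lies in $V\cap BU$. All these leading coefficients are therefore proportional.

Let $c'$ be a nonzero element of least degree $m'$. Subtracting multiples of $z^sc'$ reduces any element to degree less than $m'$, and hence to zero. Thus $\cN(U,V)=\R[z]c'$. In particular, $c=gc'$ and $\lambda=g\lambda'$ for a polynomial $g$. The space $V$ then lies in the span of the $m'$ coefficients of $\lambda'$. This gives $m\le m'$, so $g$ is constant.
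\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
The partial sums of $\sum_iA^iBU$ start at dimension $k$ and grow strictly until they equal $\R^p$. Hence the remainder map in \eqref{eq:div} is onto for $U$-valued polynomials of degree at most $m$. It follows that $\dim\cL_U=k(m+1)-p=(k-1)m+1$.

We use the canonical form of a controllable pair \citep{brunovsky}. It states that $\R^p$ has a basis $e_{a,i}$ $(1\le a\le k,\ 1\le i\le\nu_a)$ such that the $e_{a,1}$ form a basis of $BU$ and
\[
Ae_{a,i}\equiv e_{a,i+1}\pmod{BU},\qquad e_{a,\nu_a+1}:=0.
\]
Put $o_a=\sum_{b<a}(\nu_b-1)$ and
\[
\lambda(z)=\sum_{a=1}^kz^{o_a}\sum_{i=1}^{\nu_a}e_{a,i}z^{\nu_a-i}.
\]
The coefficients of $(zI-A)\lambda(z)$ lie in $BU$, so $\lambda$ is the quotient of a contrast with coefficients in $U$. Its degree is $\sum_a(\nu_a-1)=m-1$. Modulo $BU$, its coefficients $\lambda_0,\dots,\lambda_{m-2}$ are the vectors $e_{a,i}$ with $i\ge2$, each appearing once. This proves \eqref{eq:indep}.
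\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:short}]
(a) Take subspaces $U\subset\R^d$ and $V\subset\R^p$ of dimensions $k$ and $m_k$, with basis matrices $G_U$ and $G_V$. The matrix
\[
\bigl(BG_U,\ -(zI-A)G_V\bigr)
\]
has $p$ rows and $p+1$ columns. Its signed maximal minors form a polynomial kernel vector $(a(z),b(z))$, with $\deg a\le m_k$. Thus $c_{U,V}:=G_Ua$ is a contrast with quotient $G_Vb$. A change of bases multiplies it by a nonzero constant.

Let $\cC_k$ be the closure of the set of all $\pm c_{U,V}/|c_{U,V}|$ with $c_{U,V}\ne0$. Its dimension is at most that of the set of pairs $(U,V)$, which is $k(d-k)+m_k(k-1)$.

(b) We use the following fact. For each $N$ and $\mu>0$, there is $K$ such that
\begin{equation}\label{eq:remez}
K^{-1}|f|^2\le\int_Jf(z)^2\,dz\le K|f|^2
\end{equation}
for all real polynomials $f$ of degree at most $N$ and all $J\subset[0,1]$ of measure at least $\mu$. The upper bound is clear. For the lower bound, $f^2\le(2/\mu)\int_Jf^2$ on a set of measure at least $\mu/2$. That set contains $N+1$ points at mutual distance at least $\mu/(4N+4)$, and Lagrange interpolation at these points bounds $|f|$.

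Let the columns of $O_\varepsilon$ and $O_\eta$ be orthonormal eigenvectors of $\Se$ and $\Sh$. List the eigenvalues as $\sigma_1,\dots,\sigma_{d+p}$, and put
\[
M(z)=\bigl(BO_\varepsilon,\ -(zI-A)O_\eta\bigr),\qquad q(w)=\sum_{a=1}^{d+p}\sigma_aw_a^2.
\]
Let $\pi w$ denote the first $d$ entries of $w$. A nonzero contrast $c$ gives the vector $w(z)=(O_\varepsilon^\top c(z),O_\eta^\top\lambda(z))\in\ker M(z)$. Applying \eqref{eq:remez} to each coordinate compares $\int_Jq(w)$ with $Q(c)$, and $\int_J|\pi w|^2$ with $|c|^2$. The constants do not depend on the $\sigma_a$.

Put $\gamma=Q(c)/|c|^2$. For a sufficiently large $K$, we have
\begin{equation}\label{eq:point}
q(w(z))\le K\gamma|\pi w(z)|^2
\end{equation}
on a subset of $[0,1]$ of measure at least $1/2$. Otherwise, integration over the complement would contradict these comparisons. Fix such a $z$, excluding the finitely many zeros of $c$ and eigenvalues of $A$.

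We decompose $w=w(z)$ into kernel vectors of minimal support. Choose such a vector supported within the support of $w$. Scale it so that its entries are at most those of $w$ in absolute value and one nonzero entry agrees with that of $w$. Subtracting it reduces the support and at most doubles each absolute entry. After at most $d+p$ steps, we obtain
\[
w=\sum_iw^{(i)},\qquad|w^{(i)}_a|\le2^{d+p}|w_a|.
\]
One term has $|\pi w^{(i)}|\ge|\pi w|/(d+p)$, so it satisfies \eqref{eq:point} with a larger $K$.

By minimality, the columns of $M(z)$ in the support of this term have a one-dimensional kernel. Since $M(z)$ has rank $p$, we can extend them to $p+1$ columns of rank $p$. These columns correspond to subspaces $U,V$, spanned by eigenvectors, of dimensions $k$ and $m_k$ for some $1\le k\le d$. Their vector of minors is nonzero at $z$ and proportional to $w^{(i)}$. Thus the nonzero contrast $c_{U,V}$ satisfies \eqref{eq:point} at $z$, with the same $\gamma$.

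There are at most $2^{d+p}$ choices of columns. One choice therefore works on a set of measure at least $2^{-d-p-1}$. Integrating over this set and using \eqref{eq:remez}, we get $Q(c_{U,V})\le K\gamma|c_{U,V}|^2$. Hence $\delta(\theta)\le K\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:det}]
Put $\delta=\delta(\theta)$ and $R=\max(1,\|\Se\|,\|\Sh\|)$, with operator norms. We establish three bounds on the eigenvalues of $\Gamma_n$.

First, the contrasts form a subspace of $\R^{nd}$ of codimension at most $p$. By \eqref{eq:var} and Lemma \ref{lem:short}, all eigenvalues except possibly the $p$ smallest are at least $\delta/K$.

Second, let $c$ have degree less than $n$, quotient $\lambda$, and remainder $r$. By observability, there is a polynomial $e$ of degree less than $p$, depending linearly on $r$, whose remainder is $-A^pr$. Then $\tilde c=z^pc+e$ is a contrast. Its quotient is $z^p\lambda$ plus a polynomial of degree less than $p$ that depends linearly on $r$. Since $P_1>0$,
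\[
\delta|c|^2\le\delta|\tilde c|^2\le KQ(\tilde c)\le K\{Q(c)+R|r|^2\}\le KR\operatorname{Var}\ip cy.
\]
Thus every eigenvalue is at least $\delta/(KR)$.

Third, the $p$ largest eigenvalues are at least $R/K$. If $R=1$, this follows from the contribution of $\alpha_1$, which has rank $p$. If $R=\|\Se\|$, it follows from $\Gamma_n\ge I_n\otimes\Se$ and $n\ge p$. If $R=\|\Sh\|$, take a corresponding unit eigenvector $v$. Then $\Gamma_n\ge RH_vH_v^\top$, where
\[
(H_v\xi)_t=\sum_{s=1}^{t-1}ZT^{t-1-s}v\,\xi_s,\qquad\xi\in\R^{n-1}.
\]
By observability, the first index $i$ with $ZT^iv\ne0$ is at most $\max_jp^{(j)}-1\le p-d$. Therefore $H_v$ has rank at least $n-1-(p-d)\ge p$. Its $p$th singular value is continuous and positive on the unit sphere, so it is bounded below uniformly in $v$.

Finally, $nd\ge2p$, so the $p$ smallest and $p$ largest eigenvalues occupy different positions. Multiplying the three bounds gives
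\[
\det\Gamma_n\ge\Bigl(\frac\delta{KR}\Bigr)^p\Bigl(\frac\delta K\Bigr)^{nd-2p}\Bigl(\frac RK\Bigr)^p=\frac{\delta^{nd-p}}{K^{nd}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:diag}]
Consider the map $(a,b)\mapsto\diag(aa^\top+bb^\top)$ from $S^\perp\times S^\perp$ to $\R^d$. Its value at $(u,Tu)$ is the required diagonal. Suppose that $x$ is orthogonal to the range of its derivative there. Then both $\Diag(x)u$ and $T\Diag(x)u$ lie in $S$. By hypothesis, $\Diag(x)u=0$, and so $x=0$. The derivative is therefore onto.

Let $\Pi$ be the orthogonal projection onto $S^\perp$. For small $\tau>0$, the implicit function theorem gives $a,b\in S^\perp$ such that $aa^\top+bb^\top+\tau\Pi$ has the required diagonal. Its kernel is $S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:three}]
For a nonzero polynomial $g$ of degree at most two, $\ker g(T)$ has dimension at most two. Hence $\{x:g(T)x\in S\}$ has dimension at most $\dim S+2$. Up to scale, these polynomials form a two-dimensional family, so the union of these spaces has dimension at most $\dim S+4$.

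Take $x\in W$ outside the union. Then $x,Tx,T^2x$ are linearly independent modulo $S$. After $x$ is multiplied by a sufficiently large number, adding $s_0,s_1,s_2$ preserves the independence.
\end{proof}

\end{document}
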